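# A Coulomb law for point set registration with correspondence estimation

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the convergence range of Chen's Hellinger distance (HD) registration model and of its limit, optimal assignment. The data are planar Poisson point sets of mean size $n$, with bounded isotropic noise and uniform outliers. Lengths are measured in point spacings. On a flat torus, when the misalignment and the kernel scale $\sigma\le\infty$ exceed a power of $\log n$, the HD cost equals a kernel correlation cost with a screened Coulomb kernel, up to a constant and a small error. For rigid motions of a convex domain, inlier fraction $q>0$ and large $\sigma\le n^{1/40}$, no local optimum has error between a power of $\log\sigma$ and $\sigma$. In this range, while the error is much smaller than $\sigma$, each iteration with optimal correspondences lowers the mean square error by about $q/\pi$. The same law holds for optimal assignment on the torus without outliers, for errors between a power of $\log n$ and $n^{1/40}$. All statements hold with high probability.

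**Keywords** Hellinger distance · Kernel correlation · Random matching · Convergence range · Point set registration

## 1 Introduction

Most point set registration methods alternate between estimating correspondences and fitting a transformation. The iterative closest point (ICP) method [3] and robust point matching [10] are of this kind. The kernel correlation (KC) method [20] avoids correspondences and maximizes a sum over all pairs of points. Chen [7] joined the two approaches in the HD model, which tends to optimal assignment as its kernel scale grows. Its cost is now known as the squared Gaussian Hellinger–Kantorovich distance [9,17].

Chen compared HD with KC by mean square error, by robustness, and by the ability to reach the global solution. He analyzed the first two when the correspondences are correct. The third was left without theory, although it governs the choice of the kernel scale.

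The difficulty is easy to see. Suppose that a uniform cloud is misaligned by many point spacings. The estimated correspondences are then wrong, and in each small window the two clouds look independent. The objective is a maximum over exponentially many matching structures. Do the wrong correspondences still point toward the true transformation?

We show that they do, and we compute the force. The marginal constraints make the matching links behave like an electric current. Each point attracts its true counterpart through this current, with a force inversely proportional to their distance and screened at the kernel scale. The pull felt by ICP, in contrast, decays like a Gaussian on the scale of one spacing.

We briefly review the closest work. Conditions for a single assignment to recover the true correspondences are given in [8,16], and [11] studies Procrustes matching of Gaussian clouds. Global solvers such as [22,4] search the transformation space and do not describe the local iteration.

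For *independent* planar samples, the order of the assignment cost is due to Ajtai, Komlós and Tusnády [1]. Caracciolo, Lucibello, Parisi and Sicuro [6] proposed replacing this cost by an electrostatic energy, and that idea is our starting point. Ambrosio, Stra and Trevisan [2] proved it at the leading order, $\log n$ per point. For a sample matched to the uniform measure, Goldman, Huesmann and Otto [14] reduced the error to $O(\log\log n)$. See [21] for recent work on distinct distributions.

Registration needs more than these estimates give. The clouds are strongly dependent, and doubling the misalignment changes the cost by only a constant per point. Moreover, the iteration follows the derivative of the cost, which is smaller still. We obtain an error per point that is a negative power of the misalignment, up to logarithms. We then pass to the derivative through the invariance of the Poisson process under area preserving maps.

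This paper is organized as follows. Section 2 describes the model, and Section 3 states the results. Section 4 compares the HD and KC costs. Section 5 derives the convergence range. Longer derivations are in the appendices.

### 1.1 General notations

- $n$ is large and $L=\sqrt n$. A finite set is identified with its counting measure.
- Constants $c,C$, and those in $\lesssim$ and $O(\cdot)$, may depend on the inlier fraction, the noise law and the shape of the domain.
- $\tilde O(A)$ is a quantity of absolute value at most $(\log n)^CA$.
- An event is *overwhelming* if it fails with probability at most $\exp(-c\log^3n)$.
- $\theta_R$ is a fixed smooth radial probability density, scaled to the ball of radius $R$.
- $K_0,K_1$ are modified Bessel functions, and $\zeta(r)=rK_1(r)$. The function $\zeta$ is positive and decreasing, with $\zeta(0)=1$.

## 2 Problem formulation

For finite sets $X,Y$ the HD similarity [7] is

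$$E_\sigma(X,Y)=\max\sum_{x,y}\sqrt{\mu^+_{xy}\mu^-_{xy}}\;e^{-|x-y|^2/\sigma^2},$$

where $\mu^\pm\ge0$, $\sum_y\mu^+_{xy}\le1$ and $\sum_x\mu^-_{xy}\le1$. We use the equivalent cost

$$F_\sigma(X,Y)=\sigma^2\Big(\frac{|X|+|Y|}2-E_\sigma(X,Y)\Big).$$

Let $P_{xy}$ be the summand of $E_\sigma$ at a maximizer. A pair with $P_{xy}>0$ is a *link*, with vector $u=y-x$. When $|X|=|Y|$, let $F_\infty$ be the least sum of squared distances over all bijections, and let $P$ be an optimal permutation matrix. On a torus, links are shortest segments.

**The data.** The domain $\Omega$ has area $n$. It is either the torus $\mathbb R^2/L\mathbb Z^2$ or the dilation by $L$ of a fixed convex body of unit area. The set $X=\{x_1,\dots,x_N\}$ is a Poisson process of intensity one in $\Omega$. Independently for each $i$:

- with probability $q$, $y_i=x_i+\eta_i$, where $\eta_i$ has a fixed rotation invariant law with bounded support;
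- otherwise $y_i$ is uniform in $\Omega$.

The noise may vanish, or it may extend over many spacings. The true transformation is the identity, without loss of generality. The error $d(T)$ of an estimate $T$ is defined by

$$d(T)^2=\frac1n\int_\Omega|Tx-x|^2dx .$$

**The iteration.** Given $T$:

1. compute optimal weights $P$ for $(TX,Y)$;
2. let $T^+$ minimize $\sum P_{xy}|T'x-y|^2$ over the admissible $T'$.

In the plane, the admissible maps are the orientation preserving rigid motions. On the torus they are the translations, and step 2 adds the weighted mean of the link vectors. Our results hold for every choice of optimizers. This is Algorithm 1 of [7] with its correspondence update run to convergence.

### 2.1 Properties of the matching cost

The following facts are proved in Appendix A.

First, put $\varepsilon=2/\sigma^2$ and $\Psi(z)=(1-e^{-\varepsilon z})/\varepsilon$. Then

$$F_\sigma=\max\Big\{\sum_X\Psi(f)+\sum_Y\Psi(g):\ f(x)+g(y)\le|x-y|^2\Big\}.\tag{1}$$

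At the optimum, equality holds on every link, and $P$ has row sums $a=e^{-\varepsilon f}$ and column sums $b=e^{-\varepsilon g}$. Consequently

$$F_\sigma=\sum P|u|^2+\frac1\varepsilon\sum_X(a\log a-a+1)+\frac1\varepsilon\sum_Y(b\log b-b+1).\tag{2}$$

If $|X|=|Y|$, then $F_\sigma$ increases to $F_\infty$ as $\sigma\to\infty$.

Secondly, if the points are moved so that each link vector $u$ becomes $u'$, the new cost satisfies

$$F_\sigma'\le F_\sigma+\sum P\,(|u'|^2-|u|^2).\tag{3}$$

Thirdly, the cost is local for finite $\sigma$. If $D_z$ is the square of side $B$ centered at $z$, with $B\le L/2$ on the torus, then

$$F_\sigma(X,Y)=B^{-2}\int F_\sigma(X\cap D_z,Y\cap D_z)\,dz+O\big(\sigma^3(|X|+|Y|)/B\big).\tag{4}$$

Finally, fix $A>0$, a scale $1\le\sigma\le L$, and a translation or a similarity $T$ with ratio in $[1/2,2]$. With probability at least $1-n^{-A}$,

$$F_\sigma(TX,Y)=\mathbb EF_\sigma(TX,Y)+\tilde O(L\sigma^3).\tag{5}$$

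### 2.2 A warm-up calculation

This paragraph is only motivation. If $f$ were smooth, we would have $u=-\nabla f/2$ and $g\approx-f-|\nabla f|^2/4$. The objective in (1) would become

$$\int f\,d(X-Y)-\frac14\int(|\nabla f|^2+m^2f^2),\qquad m=\sqrt8/\sigma .$$

Its maximum is the quadratic form of $X-Y$ with kernel $(-\Delta+m^2)^{-1}$. In the plane this kernel is $K_0(m|x|)/2\pi$. On the torus we use its mean zero version,

$$G_\sigma(x)=\frac1n\sum_{k\in(2\pi/L)\mathbb Z^2\setminus\{0\}}\frac{e^{ik\cdot x}}{|k|^2+m^2}.$$

The true $f$ is not smooth, and the discarded terms are as large as the effect we seek. The task is to show that they hardly depend on the misalignment.

## 3 Main results

For a kernel $H$, the KC cost of [20,7] is

$$M_H(X,Y)=\sum_{x,x'\in X}H(x-x')-2\sum_{x\in X,\,y\in Y}H(x-y)+\sum_{y,y'\in Y}H(y-y').$$

**Theorem 1 (HD is a kernel correlation).** *Let $\Omega$ be the torus, $q\in[0,1]$, $(\log n)^C\le\tau\le L/2$ and $\tau\le\sigma\le\infty$. Put $\sigma_0=\tau^{9/80}$ and $H=G_\sigma-G_{\sigma_0}$. There is a number $c_\tau$, depending only on $\tau$, such that with probability at least $1-n^{-10}$, for all $|t|,|t'|\ge\tau$,*

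$$F_\sigma(X+t,Y)=nc_\tau+M_H(X+t,Y)+\tilde O(n\tau^{-1/80}),\tag{6}$$

$$\frac{F_\sigma(X+t,Y)-F_\sigma(X+t',Y)}n=2q\big(G_\sigma(t')-G_\sigma(t)\big)+\tilde O\Big(\tau^{-1/80}+\frac{|t-t'|}L\Big).\tag{7}$$

Near zero, $G_\infty(x)+\frac1{2\pi}\log(|x|/L)$ is a smooth function of $x/L$. Thus, for $\sigma=\infty$ and a larger $C$, the right side of (7) is

$$\frac q\pi\log\frac{|t|}{|t'|}+o(1)\qquad\text{for }(\log n)^C\le|t|,|t'|\le L/(\log n)^C.$$

So the assignment cost is a logarithmic funnel whose width is that of the domain, up to logarithms. Suppose that $q>0$ and that the truth is known within a distance $R$, with $R/20$ and $2R$ in this range. The best point of a grid of mesh $R/100$ in the search disc then locates the truth within $R/2$. Hence $O(\log n)$ assignments descend the funnel.

The next two theorems concern the iteration itself, which could be stopped by traps too shallow to appear in (7).

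**Theorem 2 (convergence range of HD).** *Let $\Omega$ be convex, $q>0$ and $C\le\sigma\le n^{1/40}$. With probability at least $1-n^{-10}$, every rigid motion with $(\log\sigma)^C\le d(T)\le\sigma$ satisfies*

$$d(T^+)^2=d(T)^2-\frac q{\pi n}\int_\Omega\zeta\big(m|Tx-x|\big)\,dx+O\big(d(T)^{-1/400}\big).\tag{8}$$

*In particular, no such $T$ is a local maximum of $E_\sigma(TX,Y)$. From every start with error $d_0\le\sigma$, the iteration reaches error below $(\log\sigma)^C$ in $O(d_0^2)$ steps. If $(\log\sigma)^C\ll d_0\ll\sigma$, the number of steps is $(1+o(1))\pi d_0^2/q$.*

**Theorem 3 (optimal assignment).** *Let $\Omega$ be the torus, $q=1$ and $\sigma=\infty$. With probability at least $1-n^{-10}$, for all $(\log n)^C\le|t|\le n^{1/40}$,*

$$t^+=t-\frac t{2\pi|t|^2}+O\big(|t|^{-1-1/200}\big).$$

In words, the disc whose radius is the current error loses one point, on average, in each iteration.

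*Remark 1* Consider ICP on the torus, without noise or outliers, and let $|t|<L/2$. The closest point to $x_i+t$ is $y_i$ with probability $e^{-\pi|t|^2}$. Otherwise its direction is uniform. The expected link vector is therefore $-te^{-\pi|t|^2}$, which is negligible beyond a multiple of $\sqrt{\log n}$ spacings.

*Remark 2* For $q=0$, the expectation of (6) gives $\mathbb EF_\infty/n=c_\tau+2H(0)+\tilde O(\tau^{-1/80})$. Here $2H(0)=\pi^{-1}\log(L/\sigma_0)+\text{const}+O(\sigma_0^2/n)$. Use the same $\tau=\sqrt n/2$ for all sizes in $[n,2n]$, and sum over dyadic sizes. This gives, for a constant $c_*$,

$$\mathbb EF_\infty/n=\frac{\log n}{2\pi}+c_*+\tilde O(n^{-1/160}),$$

the form predicted in [6]. We record this to show the precision of (6), and claim no priority for the independent case.

## 4 Comparison between the KC and HD models

This section proves Theorem 1. We use the scales

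$$\delta=\tau^{-1/80},\quad r=\lceil\delta^{-4}\rceil,\quad w=\delta^{-6},\quad \ell=r^2,\quad\sigma_0=\delta^{-9},\quad\lambda=\min(\sigma,L).$$

When $N\le2n$, both sides of (6) are Lipschitz in $t$ with constant $O(n^2)$. By a net and a union bound, it suffices to treat one $t$ with failure probability $n^{-A}$, for any fixed $A$. Until (6) is proved, we write $X$ for $X+t$.

Call $(X,Y)$ *regular* if the following hold, with $\rho$ a fixed power of $\log n$:

- $|X|=|Y|=N$ and $N/n=1+\tilde O(1/L)$;
- each set can be transported to the uniform measure of mass $N$, with no mass moving farther than $\rho$;
- the Fourier sums $\sum e^{ik\cdot x}$ of each set are $\tilde O(L)$ for $0<|k|\le n$.

Regularity is overwhelming (A.4). It implies that a ball of radius $R\ge\rho$ contains $O(R^2)$ points, that $F_\infty\le4\rho^2N$, and that

$$\Big|\sum_X\varphi-\int\varphi\Big|\lesssim\rho\int\sup_{B(z,\rho)}|\nabla\varphi|\,dz+\tilde O(1/L)\int|\varphi|\tag{9}$$

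for Lipschitz $\varphi$. The same bound holds for $Y$.

### 4.1 The links as a current

For finite $\sigma$, extend the optimal $f$ to the torus by $f(z)=\min_y(|z-y|^2-g(y))$. This agrees with $f$ on $X$, since every point has a link.

**Lemma 1.** *There is $M=\tilde O(1)$ such that, for every regular pair and every $\sigma\in[(\log n)^C,\infty)$:*

- *all links have length at most $M$, and $f$ is $2M$-Lipschitz;*
- *$-M^2\le f+g\le0$ on $Y$;*
- *$f,g=\tilde O(\lambda)$, and hence $a,b=1+\tilde O(1/\sigma)$.*

The proof is in B.1. Define vector measures

$$J=\sum P_{xy}\,u\int_0^1\delta_{x+su}\,ds,\qquad\Xi=2J+\nabla f\,dz,$$

where $\delta_z$ denotes a point mass. Then $\operatorname{div}J=aX-bY$. Since $m^2=4\varepsilon$, we obtain the exact equation

$$(-\Delta+m^2)f=2(X-Y)+S-\operatorname{div}\Xi,\qquad S=2(a-1)X-2(b-1)Y+4\varepsilon f.\tag{10}$$

The measure $\Xi$ is the failure of Ohm's law $J=-\nabla f/2$. It need not be small for arbitrary regular sets: two slightly shifted lattices carry a current with no mean drop in potential. Randomness rules this out.

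**Lemma 2.** *Let $|t|\ge\tau$. On an overwhelming event, $\Xi(D)=\tilde O(\delta\ell^2)$ for all axis parallel squares $D$ of side $\ell$ and all finite $\sigma\ge\sigma_0$.*

The proof is in B.2.

### 4.2 Linearizing the potential

Put $f_0=2G_\sigma*(X-Y)$. We claim that, for all finite $\sigma\ge\sigma_0$,

$$\|f-f_0\|_{L^2}=\tilde O(L\delta\lambda).\tag{11}$$

Let $G^+=G_\sigma+1/(nm^2)$ be the full Green function. By A.4, $\|G^+\|_1=m^{-2}$ and $\|\nabla G^+\|_1\lesssim\lambda$. Let $\chi$ be the uniform density on the centered square of side $\ell$. Equation (10) gives

$$(f-f_0)*\chi=G^+*\chi*S-\nabla G^+*(\Xi*\chi).$$

The last term is $\tilde O(\delta\lambda)$ by Lemma 2. By Lemma 1,

$$S=-2\varepsilon f\cdot(X+Y-2\,dz)+S',\qquad|S'|\le\tilde O(\varepsilon)(X+Y).$$

The contribution of $S'$ is $\tilde O(\varepsilon m^{-2})$. Applying (9) to $f$ times a translate of $G^+*\chi$ bounds the other contribution by $\tilde O(\varepsilon(m^{-2}+\lambda^2))$. Both are $\tilde O(1)$.

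It remains to remove $\chi$. We have $f-f*\chi=\tilde O(\ell)$. Also $|1-\hat\chi(k)|\lesssim\min(1,\ell^2|k|^2)$. Parseval's identity and regularity, with the trivial bound on Fourier sums for $|k|>n$, give $\|f_0-f_0*\chi\|_2=\tilde O(L\ell)$. Since $\ell\lesssim\delta\lambda$, (11) follows.

### 4.3 Varying the kernel scale

The kernel scale now serves as the massive term does in stochastic homogenization [12]. The cost is locally Lipschitz in $\varepsilon>0$. At a point of differentiability, (1) shows that its derivative can be computed with $f,g$ held fixed. As $\partial_\varepsilon\Psi(z)=-z^2/2+O(\varepsilon|z|^3)$ for $\varepsilon|z|\le1$, Lemma 1, (9) and (11) give

$$\frac{dF_\sigma}{d\varepsilon}=-\|f\|_2^2+\tilde O(n\lambda)=-\|f_0\|_2^2+\tilde O(n\delta\lambda^2).$$

Integrate from $2/\sigma^2$ to $2/\sigma_0^2$. In Fourier variables, the integral of $\|f_0\|_2^2$ is exactly $M_H(X,Y)$. The integral of $\lambda^2=\min(2/\varepsilon,n)$ is $O(\log n)$. Thus

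$$F_\sigma=F_{\sigma_0}+M_H+\tilde O(n\delta),$$

and the case $\sigma=\infty$ follows by taking the limit.

To evaluate $F_{\sigma_0}$, use (4) with $B=\delta^{-28}$. The error is $O(n\delta)$. Since $|t|\ge\tau\gg B$, no window contains both ends of an inlier pair. A window contains both ends of an outlier pair with probability $O(B^4/n)$.

The contents of a window can therefore be coupled with two independent unit Poisson processes, with failure probability $O(B^4/n)$. By Cauchy–Schwarz, this changes the expected cost per unit area by $O(\sigma_0^2B^2/L)=O(\delta)$. Let $c_\tau$ be the expected cost per unit area of the independent window. By (5), $F_{\sigma_0}=nc_\tau+\tilde O(n\delta)$, which proves (6).

For (7), restore the original meaning of $X$. The only part of $M_H(X+t,Y)$ that depends on $t$ is $-2U(t)$, where

$$U(t)=\sum_{i,j}H(x_i+t-y_j).$$

As $H$ has mean zero, $\mathbb EU(t)=nq\,\mathbb EH(t-\eta)$. For $|t|\ge\tau$ this is $nqG_\sigma(t)+\text{const}+O(n\delta)$, by A.4.

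The kernel $\nabla H$ is Hölder continuous, has mean zero, and is $O(1/(1+|x|))$. Bernstein's inequality and a net show that $\nabla H*X$ and $\nabla H*Y$ are uniformly $\tilde O(1)$ on an overwhelming event. Resampling the pairs with $x_i$ in one unit square therefore changes $\nabla U(t)$ by $\tilde O(1)$. By A.3 and another net, $\nabla U-\mathbb E\nabla U=\tilde O(L)$ uniformly. Integration from $t'$ to $t$ proves (7). □

## 5 The convergence range

In Sections 5.1 and 5.2, $\tilde O$ hides powers of $\log\sigma$ instead of $\log n$.

### 5.1 From the cost to the force

Let $Z,X',Y'$ be independent Poisson processes in the whole plane, with intensities $q,1-q,1-q$. Consider the sets $(Z+t)\cup X'$ and $\{z+\eta_z:z\in Z\}\cup Y'$.

Apply (4) to their restrictions to a large rectangle. The expected cost per unit area equals that of a square of side $B$, up to $O(\sigma^3/B)$ and a boundary term. It therefore has a limit $\Gamma_\sigma(|t|)$ as the rectangle is dilated. The limit does not depend on the shape of the rectangle, and it is within $O(\sigma^3/B)$ of the value for the square. Since the Gaussian kernel is $O(1/\sigma)$-Lipschitz, $\Gamma_\sigma$ is $O(\sigma)$-Lipschitz.

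Suppose that $L\ge\sigma^{20}$. Let $T$ be a translation of the torus or a similarity of the plane, with $d(T)\le3\sigma^2$. Then

$$\frac1n\mathbb EF_\sigma(TX,Y)=\frac1n\int_\Omega\Gamma_\sigma(|Tx-x|)\,dx+O(\sigma^{-4}).\tag{12}$$

To see this, use (4) with $B=\sigma^7$. Besides $O(\sigma^3/B)$, there are three errors per unit area.

- Windows near the boundary contribute $O(\sigma^2B/L)$.
- Outlier pairs inside a window contribute $O(\sigma^2B^2/L)$, as in Section 4.3.
- Replacing $T$ by a translation in a window moves points by $O(\sigma^2B/L)=O(\sigma^{-11})$. This changes the cost by $O(\sigma^{-10})$. Points entering or leaving contribute less, because each has expected effect $O(\sigma^3)$ by A.3.

**Lemma 3.** *For large $\sigma$ and almost every $t\in(0,\sigma^2]$ we have $t\Gamma_\sigma'(t)=\tilde O(1)$. If also $(\log\sigma)^C\le\tau\le\min(t,\sigma)$, then*

$$t\Gamma_\sigma'(t)=\frac q\pi\zeta(mt)+\tilde O(\tau^{-1/160}).$$

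*Proof* Use an auxiliary torus with $L=\sigma^{20}$. Regularity and (12) give $\Gamma_\sigma=\tilde O(1)$ on $[0,3\sigma^2]$. Take expectations in (7), with $\tau/3$ in place of $\tau$. The exceptional event is negligible because $F_\sigma\le nN$. With $\gamma(s)=\Gamma_\sigma(e^s)$, we get

$$\gamma(s)=\text{const}-\frac q\pi K_0(me^s)+\tilde O(\tau^{-1/80}),\qquad\tau/3\le e^s\le3\sigma^2.\tag{13}$$

We now show that (13) can be differentiated. The argument is of the kind used for virial identities in statistical mechanics. Put the shift on the first axis, and let $A_h=\operatorname{diag}(e^h,e^{-h})$ with $|h|\le1$. Apply $A_h$ to $Z,X',Y'$, to the shift and to the rectangle, and keep the noise vectors. The Poisson laws are unchanged, while the shift is multiplied by $e^h$. We may select the points of the second set by their noiseless positions, as this changes only a boundary term.

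A link vector $u$ becomes $u_h=A_h(u-\eta)+\eta$, where $\eta$ is the noise at its endpoint, and $\eta=0$ for an outlier. The first two derivatives of $|u_h|^2$ in $h$ are $O(|u|^2+1)$. Use (3), together with $\sum P|u|^2\le F_\sigma$ from (2), and pass to the limit. The result is

$$\gamma(s\pm h)-\gamma(s)\le\tilde O(|h|),\qquad\gamma(s+h)+\gamma(s-h)-2\gamma(s)\le\tilde O(h^2).$$

The first inequality makes $\gamma$ Lipschitz, which is the first assertion. The second makes $\gamma$ concave after subtracting a quadratic with coefficient $\tilde O(1)$. So $\gamma'(s)$ lies between the forward and backward difference quotients of step $h$, up to $\tilde O(h)$.

The function $-K_0(me^s)$ has derivative $\zeta(me^s)$ and bounded second derivative. Taking $h=\tau^{-1/160}$ in (13) finishes the proof. □

### 5.2 Rigid motions: proof of Theorem 2

Identify the plane with $\mathbb C$. Let $V$ be the space of maps $\xi(x)=\alpha x+\beta$, with the real inner product $\langle\xi,\xi'\rangle=n^{-1}\int_\Omega\xi\cdot\xi'$. Scaling, and the local integrability of $1/|x|$, give

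$$\sup_\Omega|\xi|\lesssim\|\xi\|,\qquad\frac1n\int_\Omega\frac{dx}{|\xi(x)|}\lesssim\frac1{\|\xi\|}.\tag{14}$$

Write $\bar\Gamma(\xi)=n^{-1}\int_\Omega\Gamma_\sigma(|\xi|)$. By (12), (5) and a net, with the required probability,

$$F_\sigma\big((\mathrm{id}+\xi)X,Y\big)/n=\bar\Gamma(\xi)+O(\sigma^{-4})\qquad\text{for all }\|\xi\|\le2\sigma .$$

Fix $T$ as in the theorem. Put $v=T-\mathrm{id}$, $d=\|v\|$ and

$$\Phi(\xi)=\frac2n\sum P_{xy}\,(Tx-y)\cdot\xi(x).$$

For $\|\xi\|=1$ and $h=\sigma^{-2}$, inequality (3) yields

$$\pm h\,\Phi(\xi)\ge\bar\Gamma(v\pm h\xi)-\bar\Gamma(v)-O(\sigma^{-4}).$$

The first part of Lemma 3 and (14) give $\Phi(\xi)=\tilde O(1/d)$. Next take $\xi=v/d$, and use the second part with $\tau=\sqrt d$. By (14), the set where $|v|<2\sqrt d$ has relative area $O(d^{-1/2})$. Therefore

$$\Phi(v)=\frac q{\pi n}\int_\Omega\zeta(m|v|)+\tilde O(d^{-1/320}).\tag{15}$$

Step 2 of the iteration uses the inner product $\langle\xi,\xi'\rangle_a=n^{-1}\sum_Xa\,\xi\cdot\xi'$. Since $a\log a-a+1\ge(\sqrt a-1)^2$ and $F_\sigma=\tilde O(n)$, identity (2) and Cauchy–Schwarz give $\sum|a-1|=\tilde O(n/\sigma)$. Bernstein's inequality controls the moments of $X$ up to order two. Hence the two inner products agree on $V$ up to relative error $\tilde O(1/\sigma)$.

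Let $T_1$ solve the least squares problem of step 2 over all of $V$. Then $2\langle T_1-T,\xi\rangle_a=-\Phi(\xi)$, and $T^+$ is a rigid motion nearest to $T_1$ in this inner product. So $T$, $T_1$ and $T^+$ are within $\tilde O(1/d)$ of each other.

The rigid motions form a cylinder in $V$ with radius of order $L$. Thus $v$ lies within $\tilde O(1/d)+O(d^2/L)$ of its tangent space at $T^+$. The vector $T_1-T^+$ is $a$-orthogonal to that space. Consequently

$$d(T^+)^2-d^2=2\langle T^+-T,v\rangle+\|T^+-T\|^2=-\Phi(v)+\tilde O(1/d).$$

With (15), and $C$ large, this proves (8).

By (14), $m|v|\lesssim1$, so the decrease in (8) lies between two positive constants. It tends to $q/\pi$ when $d\to\infty$ and $d/\sigma\to0$. The iteration counts follow.

Finally, by (3), a local maximum of $E_\sigma$ is a local minimum of the problem in step 2. After the translation is eliminated, that problem is a sinusoid in the angle, so the local minimum is global. We could then choose $T^+=T$, contrary to (8). □

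### 5.3 Infinite kernel scale: proof of Theorem 3

The locality (4) fails for $\sigma=\infty$. We replace it by an averaging argument. Put $\sigma_1=L^{0.28}$ and $w_1=L^{0.2}$, and let $1\le|t|\le2L^{0.05}$. We claim that

$$F_\infty(X+t,Y)/n=\Gamma_{\sigma_1}(|t|)+\tilde O(L^{-0.15}).\tag{16}$$

There are no outliers, so a window of side $L/10$ has exactly the law of Section 5.1. Equations (4) and (5) give (16) with $F_{\sigma_1}$ in place of $F_\infty$, both in expectation and with high probability. Since $F_\infty\ge F_{\sigma_1}$, only the upper bound remains.

Let $\mathcal F$ be the convex, translation invariant class of pairs of functions on the torus such that

$$f\text{ is }2M\text{-Lipschitz},\qquad g\ge-f-M^2,\qquad f(z)+g(z')\le|z-z'|^2 .$$

The potentials of Lemma 1 belong to $\mathcal F$ if we set $g=-f-M^2$ off $Y$. As $\Psi(z)\le z$, letting $\sigma\to\infty$ gives, for regular pairs,

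$$F_\infty\le\sup_{\mathcal F}\sum_i\big(f(x_i+t)+g(y_i)\big).$$

Adding a constant to $f$ and subtracting it from $g$ does not change the sum.

Let $Q(\varphi)$ be this supremum under the extra constraint $\|f-\varphi\|_\infty\le w_1$. Modulo constants, the functions $f$ in $\mathcal F$ have a $w_1$-net of logarithmic size $\tilde O(n/w_1^2)$ [15]. Each summand is $\tilde O(|t|)$, so adding a pair changes $Q(\varphi)$ by $\tilde O(|t|)$. By A.3, on an overwhelming event,

$$F_\infty\le\max_\varphi\mathbb EQ(\varphi)+\tilde O(n|t|/w_1),$$

where $\varphi$ runs over the net.

The function $\mathbb EQ$ is concave, and it is invariant under translations of $\varphi$. Averaging $\varphi$ over a grid of translations of mesh about one can therefore only increase it. The average is within $O(M)$ of a constant, which we subtract. The remaining competitors satisfy $|f|,|g|\le3w_1$. Inserting them in (1) at scale $\sigma_1$ gives

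$$\mathbb EQ(\varphi)\le\mathbb EF_{\sigma_1}+O(nw_1^2/\sigma_1^2).$$

This proves (16). It holds for all $t$ at once, by a net.

Now apply (3) to shifts of length $L^{-0.075}$ in both directions along each axis. Use (16), and Lemma 3 with $\tau=|t|/2$. Since $\zeta(\sqrt8|t|/\sigma_1)=1+O(|t|/\sigma_1)$,

$$-\frac2n\sum Pu=\frac t{\pi|t|^2}+\tilde O\big(|t|^{-1-1/160}+L^{-0.075}\big).$$

For $|t|\le n^{1/40}$ we have $L^{-0.075}\le|t|^{-3/2}$. As $t^+-t=N^{-1}\sum Pu$, the theorem follows. □

## 6 Discussion and conclusion

How should the kernel scale be chosen? For the data of Theorem 2, it suffices to take $\sigma$ as large as the initial error, within the range allowed there. The sparse correspondences create no traps above the polylogarithmic scale. Raising $\sigma$ much further within that range gains only a constant factor in speed, because $\zeta\le1$. Uniform outliers slow the descent by the factor $1/q$.

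The results have definite limits. They concern uniform random clouds in two dimensions, and some randomness is necessary, since a periodic lattice has a maximum at every lattice translation. They say nothing about the last polylogarithmic stretch of the descent. The step laws require optimal correspondences, so they do not cover the single-sweep update of [7]. The absence of local maxima, however, is a property of the objective. We have not optimized the exponents, and we do not know whether the plain iteration descends the whole funnel of Theorem 1.

### 6.1 Conclusion

For random planar clouds that are misaligned by many spacings, estimating correspondences amounts to choosing a kernel. The kernel is the screened Coulomb potential, and it determines both the direction and the speed of the iteration.

## A Mathematical properties

### A.1 Duality

Write $\mathrm K=e^{-|x-y|^2/\sigma^2}$. The duality theorem of [7, A.3] (see also [17]) states that

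$$2E_\sigma=\min\Big\{\sum_Xa+\sum_Yb:\ a,b>0,\ a(x)b(y)\ge\mathrm K^2\Big\}.$$

Substituting $a=e^{-\varepsilon f}$ and $b=e^{-\varepsilon g}$ gives (1). At optimal solutions, equality holds throughout

$$2\sqrt{\mu^+\mu^-}\,\mathrm K\le2\sqrt{a\mu^+\,b\mu^-}\le a\mu^++b\mu^-.$$

Thus $P=a\mu^+=b\mu^-$, and $ab=\mathrm K^2$ on links. Identity (2) follows from $\Psi(f)=af+(a\log a-a+1)/\varepsilon$. As $\Psi(z)$ increases to $z$, the duality for assignments gives $F_\sigma\uparrow F_\infty$. For (3), keep $\mu^\pm$ fixed and use $e^{-z}\ge1-z$. For $\sigma=\infty$, keep the permutation.

### A.2 Locality

Integrate the optimal matrices of the windows against $B^{-2}dz$. The result is admissible for $(X,Y)$. By concavity, $E_\sigma(X,Y)$ is at least the corresponding integral of the window similarities.

Conversely, restrict the global optimizer to each window. A pair $(x,y)$ is retained with total weight at least $1-2|x-y|/B$. Since $|x-y|\mathrm K\lesssim\sigma$ and $\sum\sqrt{\mu^+\mu^-}\le(|X|+|Y|)/2$, we obtain (4).

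### A.3 Concentration

Split the pairs $(x_i,y_i)$ into $O(n)$ independent blocks, according to the unit square containing $x_i$. Let $W$ be a function of the data, bounded by a polynomial in $n+N$. Suppose that resampling any one block changes $W$ by $\tilde O(I)$ on an overwhelming event, where $I\ge1$.

The martingale differences of $W$ then have $L^p$ norm $\tilde O(I)$ for $p=\log n$. Burkholder's inequality [5] gives $\|\sum d_j\|_p\le p(\sum\|d_j\|_p^2)^{1/2}$ for martingale differences $d_j$. By Markov's inequality, $W-\mathbb EW=\tilde O(LI)$ with probability at least $1-n^{-A}$, for each fixed $A$.

Adding a point $x$ raises $E_\sigma$ by an amount between $0$ and $(\sum_y\mathrm K^2)^{1/2}$, by Cauchy–Schwarz in its row. This bound has expectation $O(\sigma)$ and is $\tilde O(\sigma)$ on an overwhelming event. The same holds for a point $y$. This proves (5).

We also use a stronger tail bound. If adding a pair always changes $W$ by at most $I$, then

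$$\mathbb P\big(|W-\mathbb EW|>CI\sqrt{nk}\big)\le Ce^{-k},\qquad1\le k\le n.$$

Indeed, given $N$, McDiarmid's inequality [18] applies with differences $2I$. The conditional mean is an $I$-Lipschitz function of the Poisson variable $N$.

### A.4 Green functions and regularity

The function $G^+$ is the periodization of $K_0(m|x|)/2\pi$. It is positive, with integral $m^{-2}$. Integrating the usual derivative bounds for the heat kernel of the torus gives

$$|\nabla^jG_\sigma(x)|\lesssim|x|^{-j}e^{-c|x|/\lambda},\qquad j=1,2 .$$

Hence $\|\nabla G_\sigma\|_1\lesssim\lambda$, and $\|\nabla^2G_\sigma*\theta_R\|_1\lesssim\log n$ for $R\ge1$. The Fourier series of $H$ shows that $\nabla H$ is bounded and $\frac12$-Hölder, with absolute constants.

The first and third conditions of regularity follow from Bernstein's inequality. For the second, put $p=X*\theta_R$ with $R=\log^2n$. The field $-\nabla G_\infty*p$ has divergence $p-N/n$. At each point it is a centered Poisson sum, with bounded terms and variance $O(\log n)$.

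Bernstein's inequality and a net show that, on an overwhelming event, this field is $\tilde O(1)$ and $p\ge1/2$ everywhere. Divide the field by $(1-s)p+sN/n$, for $0\le s\le1$. The resulting flow carries $p$ to the uniform density, as in Moser [19], and it moves points by $\tilde O(1)$. The same argument applies to $Y$.

## B Proofs

### B.1 Proof of Lemma 1

Steps 3–5 follow the pattern of the large-scale regularity theory for optimal transport [13]. We give a direct argument for the HD model.

*Step 1: the size of the potentials.* On links, $f(x)\ge-g(y)$. Along a coupling of $X$ and $Y$ of range $2\rho$, we have $-g(y)\ge f(x)-4\rho^2$. So for $s>0$,

$$\sum_Xe^{sf}=\sum Pe^{(s+\varepsilon)f(x)}\ge\sum_Ye^{-(s+2\varepsilon)g}\ge e^{-4\rho^2(s+2\varepsilon)}\sum_Xe^{(s+2\varepsilon)f}.$$

The convex function $\Lambda(s)=\log\sum_Xe^{sf}$ therefore satisfies $\Lambda'(s)\le2\rho^2(s+2\varepsilon)/\varepsilon$. Also

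$$\max_Xf\le\Lambda(s)/s\le\Lambda'(s)+(\log N)/s.$$

Taking $s=1/\sigma$ bounds $f$ above by $\tilde O(\sigma)$ on $X$. The same holds for $g$, and the links give the lower bounds. Every location is within $\rho$ of $Y$, so the extension of $f$ is also $\tilde O(\sigma)$. In particular $a,b=1+\tilde O(1/\sigma)$.

*Step 2: links and gradients.* Lift everything periodically to the plane. For this proof, let $M$ be the supremum of $|y-z|$ over all $z$ and all minimizers $y$ in the definition of $f(z)$. Write $v(z)=y-z$, which equals $-\nabla f(z)/2$ almost everywhere. Links have length at most $M$, and $f$ is $2M$-Lipschitz.

We have $M\le L$. Since $f(y)\le f(z)-|y-z|^2$ for a minimizer, we also have $M^2=\tilde O(\sigma)$. We must show $M=\tilde O(1)$, and we may assume $M\ge\rho$.

The function $\psi=(|z|^2-f)/2$ is convex, and every minimizer at $z$ belongs to $\partial\psi(z)$. Put

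$$\omega(z)=\rho+\operatorname{diam}\partial\psi(B(z,\rho)).$$

If $|x-z|\le\rho$, each link at $x$ satisfies $|u-v(z)|\le\omega(z)$. We claim that

$$\omega\lesssim M,\qquad\int_{B_R}\omega\lesssim\rho R^2\quad\text{for every ball of radius }R\ge M.\tag{17}$$

The first bound is clear. For the second, subtract from $\psi$ a supporting plane at $z$. The mean of the result over the circle of radius $s$ about $z$ is convex in $s$ and vanishes at zero. It is thus at most $s$ times its derivative, which is $\Delta\psi(B(z,s))/2\pi$.

By subharmonicity, the supremum over $B(z,2\rho)$ is $O(\Delta\psi(B(z,4\rho)))$. Hence $\omega(z)\lesssim\rho+\Delta\psi(B(z,4\rho))/\rho$. Finally, $\Delta\psi=2+\operatorname{div}v$ has mass $O(R^2)$ in a ball of radius $5R$. Integration proves (17).

*Step 3: the smoothed gradient.* Put $\kappa=\log n$, $R=\kappa^4M$, $R'=\kappa R$ and

$$\alpha^2=\sup_z\frac1{R'^2}\sum_{x\in B(z,R')}\sum_yP_{xy}|u|^2\lesssim M^2 .$$

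By (17), the mean of $|v|^2$ over a ball of radius comparable to $R'$ is $O(\alpha^2+\rho M)$.

In $J*\theta_R$, moving each segment to its initial point costs $O(R^{-3}R'^2\alpha^2)=O(\alpha/\kappa^2)$. Compare the resulting sum with $v*\theta_R$, using the coupling of $X$ with the uniform measure. By (17), the difference is $O(\rho)+\tilde O(M/\sigma+M/L)=\tilde O(1)$. Thus

$$\|\Xi*\theta_R\|_\infty\lesssim\alpha/\kappa^2+\tilde O(1).$$

The coupling of $X$ with $Y$ expresses $(X-Y)*\theta_R$ as the divergence of a field bounded by $O(\rho)$. Also $S*\theta_R=\tilde O(1/\sigma)$. By (10) and A.4, the function $\bar f=f*\theta_R*\theta_R$ satisfies

$$\|\nabla\bar f\|_\infty\lesssim\alpha/\kappa+\tilde O(1).$$

Fix $z$, and put $f_1=f-\bar f(z)$ and $g_1=g+\bar f(z)$. The local $L^2$ norm of $f-\bar f$ is at most $O(R)$ times that of $\nabla f$. Passing from integrals to sums over $X$ changes the values of $f_1$ by $O(\rho M)$. Therefore

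$$\frac1{R'^4}\sum_{x\in B(z,3R')}f_1(x)^2\lesssim\frac{\alpha^2}{\kappa^2}+\tilde O(M).\tag{18}$$

*Step 4: an energy inequality.* Let $\phi\ge0$ equal one on $B(z,R')$ and vanish outside $B(z,2R')$, with $|\nabla\phi|\lesssim1/R'$. On links, $|u|^2=f_1(x)+g_1(y)$. On $Y$, $g_1\le-f_1$. Hence

$$\sum P\phi(x)|u|^2\le\sum_Xa\phi f_1-\sum_Yb\phi f_1+\sum P\big(\phi(x)-\phi(y)\big)g_1(y).$$

The function $\phi f_1$ is $O(M)$-Lipschitz and is bounded by $O(MR')$. By the coupling, the first two sums together are

$$R'^2\big(O(\rho M)+\tilde O(MR'/\sigma)\big)=\tilde O(MR'^2).$$

In the last sum use $|g_1(y)|\le|f_1(x)|+|u|^2$, Cauchy–Schwarz and (18). Taking the supremum over $z$ gives

$$\alpha^2\lesssim\alpha^2/\kappa+\alpha\,\tilde O(\sqrt M)+\tilde O(M).$$

Thus $\alpha^2=\tilde O(M)$.

*Step 5: the longest link.* Choose $z_0$ and a minimizer $y_0$ with $|y_0-z_0|\ge M/2$. Monotonicity of $\partial\psi$ gives

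$$v(z)\cdot(z-z_0)\ge(y_0-z)\cdot(z-z_0).$$

So $|v|\gtrsim M$ on the ball of radius $|y_0-z_0|/10$ about the midpoint of $z_0$ and $y_0$. Hence

$$M^4\lesssim R'^2(\alpha^2+\rho M)=\tilde O(M^3),$$

and $M=\tilde O(1)$.

For a link $(x,y)$ we have $f(y)+g(y)\ge|u|^2-2M|u|\ge-M^2$, while $f+g\le0$ on $Y$ by definition. Finally, $\sum a=\sum b$ and $|X|=|Y|$ force $\min f\le0$ and $\max f\ge-M^2/2$. The Lipschitz bound then gives $f,g=\tilde O(L)$. Together with Step 1, this completes the proof. □

### B.2 Proof of Lemma 2

We show that a small shift of $X$ hardly changes a local matching problem, whatever potential the rest of the torus imposes on it. By Lemma 1, moving $D$ by at most one unit changes $\Xi(D)$ by $\tilde O(\ell)$. It thus suffices to treat $O(n)$ squares, and we fix one.

*Step 1: the local problem.* There is a deterministic family $\mathcal N$ of functions on the plane with

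$$|\nabla\varphi|\le2M,\qquad|\nabla^2\varphi|\lesssim M^2/w,\qquad\log|\mathcal N|\lesssim(M\ell/w)^2,$$

such that every $2M$-Lipschitz function is within $w/2$ of some member on $D$, up to a constant. To obtain it, take a $w/4$-net of Lipschitz functions [15], extend its members to the plane, and mollify at radius $w/(8M)$. We have $w\ge2M^2$, because $\tau\ge(\log n)^C$.

For $\varphi\in\mathcal N$ define

$$c_\varphi(x,y)=\min(|x-y|^2,\,2M|x-y|)-\varphi(x)+\varphi(y),$$

$$W_\varphi(X)=\max\Big\{\sum_{X\cap D}p+\sum_{Y\cap D}p':\ p,p'\le w,\quad p(x)+p'(y)\le c_\varphi(x,y)\Big\}.$$

The cost $c_\varphi$ is at least $-M^2$, and it is $6M$-Lipschitz in $x$. Given $p'$, the best choice is $p(x)=\min(w,\min_y(c_\varphi(x,y)-p'(y)))$, and symmetrically for $p'$. Hence maximizers take values in $[-2w,w]$. Adding or deleting a point changes $W_\varphi$ by at most $2w$. Moving a point of $X$ within $D$ changes it by at most $6M$ times the distance moved.

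*Step 2: insensitivity to shifts.* Let $h$ be one of the four axis parallel vectors of length $\delta$. We claim that, on an overwhelming event,

$$W_\varphi(X+h)-W_\varphi(X)=\tilde O(\delta^2\ell^2)\qquad\text{for all }\varphi\in\mathcal N.\tag{19}$$

Divide $D$ into square cells of side $r$. On an overwhelming event, each cell holds between $r^2/2$ and $2r^2$ points of $X$, and likewise for $X+h$.

Since $|t|\ge\tau\gg\ell$, no inlier pair has both ends near $D$. The two ends of an outlier pair are independent. Thus, given $Y\cap D$ and the cell counts, the points of $X$ are independent and uniform in their cells. The same is true of $X+h$, given its own counts.

Let $\bar W_\varphi$ be the conditional mean. It is the same function of the counts and of $Y\cap D$ in both cases. Apply McDiarmid's inequality, with differences $O(Mr)$, and a union bound over $\mathcal N$. Both values of $W_\varphi$ are then within

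$$\tilde O(r\ell\cdot\ell/w)=\tilde O(\delta^2\ell^2)$$

of their conditional means.

It remains to compare the two count vectors. The shift carries $\lfloor\delta r\rfloor+\tilde O(\sqrt r)$ points across each cell edge perpendicular to $h$. The common part $\lfloor\delta r\rfloor$ cancels in every cell. One count vector can therefore be turned into the other by moving only $\tilde O(\sqrt r)$ points across each edge.

A move between adjacent cells changes $\bar W_\varphi$ by $O(Mr)$, as one sees by coupling all the other points. A move across $\partial D$ changes it by at most $2w$. The total is

$$\tilde O\big((\ell/r)^2r^{3/2}+(\ell/r)\sqrt r\,w\big)=\tilde O(\delta^2\ell^2).$$

This proves (19). The event does not depend on $\sigma$.

*Step 3: the mean link vector.* Given $\sigma\ge\sigma_0$, choose $\varphi\in\mathcal N$, and add a constant to it, so that $|f-\varphi|\le w/2$ on $D$. By Lemma 1, the pair $p=f-\varphi$, $p'=g+\varphi$ is feasible for $W_\varphi(X)$ and is bounded by $w$ in absolute value.

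Let $P'$ be the restriction of $P$ to the links with $x,x+h,y\in D$. Its marginals differ from the unit weights on $X\cap D$ and $Y\cap D$ by total mass $\tilde O(\ell+\ell^2/\sigma)=\tilde O(\ell)$. After the shift, the same holds for $(X+h)\cap D$. Since $w\ell\lesssim\delta^2\ell^2$,

$$W_\varphi(X)\ge\sum P'\big(|u|^2-\varphi(x)+\varphi(y)\big)-\tilde O(\delta^2\ell^2).$$

Summing the constraints of a maximizer for $X+h$ against $P'$ gives

$$W_\varphi(X+h)\le\sum P'\big(|u-h|^2-\varphi(x+h)+\varphi(y)\big)+\tilde O(\delta^2\ell^2).$$

Subtract these inequalities, use (19), and expand to first order in $h$. The four choices of $h$ yield

$$\sum P'\big(2u+\nabla\varphi(x)\big)=\tilde O(\delta\ell^2).$$

Finally, $\sum P'u=J(D)+\tilde O(\ell)$. Regularity gives

$$\sum P'\nabla\varphi(x)=\int_D\nabla\varphi+\tilde O(\ell+\ell^2/w),$$

and the divergence theorem gives $\int_D\nabla(\varphi-f)=O(w\ell)$. Hence $\Xi(D)=\tilde O(\delta\ell^2)$. □
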